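# How Small Can a Layer Be? A Critical Layer Size for AdaLip

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdaLip sets the learning rate of each layer from a moving average of the ratio $\|g_{t-1}\|/\|g_t-g_{t-1}\|$. We ask how many parameters a layer needs for this rule to be safe. We consider smooth Polyak–Łojasiewicz losses with condition number $\kappa$, and symmetric noise that satisfies strong growth and spreads over $d$ directions in every layer. With the best constant base rate in $(0,1/L]$, AdaLip needs $\kappa^{d/(d-1)+o(1)}\log(1/\varepsilon)$ iterations in the worst case when $d\ge2$. For $d=1$ the number is superpolynomial. The rate of SGD is recovered at a layer size of order $\sqrt{\log\kappa}$, which we locate within a factor $\sqrt2$. The moving average is responsible for this growth: without it, $d=3$ suffices for every $\kappa$. We also determine the tail of the largest loss spike, which is heavier than every power law although the noise is bounded.

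**Keywords** Stochastic optimization · Adaptive learning rate · Lipschitz constant · Layer size · Heavy tails

## 1 Introduction

A neural network is trained by minimizing a loss $f$ with the help of noisy gradients $g_t$. Stochastic Gradient Descent (SGD) uses one learning rate for all the weights, while AdaGrad [1] and Adam [2] use one for each weight. The AdaLip method of Ioannou, Tagaris and Stafylopatis [3] lies in between. It updates each layer $i$ by

$$
r_t^i=\frac{\|g_{t-1}^i\|}{\|g_t^i-g_{t-1}^i\|+c},\qquad S_t^i=\gamma S_{t-1}^i+(1-\gamma)r_t^i,\qquad w_{t+1}^i=w_t^i-\alpha S_t^ig_t^i, \tag{1}
$$

starting from $S_0^i=1$ and $g_0=0$. The ratio comes from an estimate of the Lipschitz constant $L$ of the gradient. The constant $c$ and the moving average were introduced to stabilize it, with the values $c=10^{-8}$ and $\gamma=0.8$.

Equation 1 can be applied to a group of weights of any size, and networks do contain very small groups. The output bias of a regression model, for example, is a single number. In this study we ask how small a layer can be.

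The following heuristic shows why size matters. Two noisy vectors in $\mathbb R^d$ agree to relative accuracy $s$ with probability about $s^d$. The learning rate therefore jumps to $K/L$ with probability about $(\alpha L/K)^d$. The moving average releases this value slowly, and in the meantime the gradient can grow by the factor

$$
K\cdot\gamma K\cdot\gamma^2K\cdots\approx\exp\Big(\frac{\log^2K}{2\lambda}\Big),\qquad \lambda=\log\frac1\gamma .
$$

We call such an event a *burst*. A burst with $K=\kappa^{o(1)}$ is already large enough to undo earlier progress, whereas an ordinary step gains only $\alpha L/\kappa$. This suggests a stability threshold near $\alpha L=\kappa^{-1/(d-1)}$. We prove it from both sides.

## 2 Related Work

The guarantee in [3] is a regret bound for a decaying base rate, with $c$ replaced by a sequence large enough to prevent the learning rate from ever increasing. Bursts are thereby excluded. The experiments of [3] keep $c$ constant, and its discussion favours a constant base rate. We know of no earlier convergence analysis of that version, and it is the one studied here.

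Learning rates built from gradient differences go back to Barzilai and Borwein [4]. They have been stabilized by bounding the step [5], by smoothing [6], and by limiting the growth of the learning rate [7]. The closest stochastic guarantee that we know is that of Malitsky and Mishchenko [7]. They obtain $O(\kappa^2\log(1/\varepsilon))$ iterations for interpolating, strongly convex sample losses, with one learning rate and two gradients per batch. Our bound has a smaller exponent for $d\ge3$ and needs neither convexity nor a growth limit, but it assumes more about the noise. Rates for blocks of weights are also proposed in [8, 9]. A difficulty common to many adaptive methods is that a rate which depends on the current batch can bias the update [10].

Our benchmark is SGD under strong growth, which needs $O(\kappa\log(1/\varepsilon))$ iterations [11, 12].

Heavy tails of SGD have been derived from the theory of Kesten [13] for constant learning rates [14, 15] and for cyclic or random ones [16]. Tails caused by gradients of infinite variance are treated in [17]. These results give power laws, and the tail found below is heavier than all of them. It is an instance of the principle of a single big jump [18]. Our convergence proof uses the classical idea of perturbing a Lyapunov function to remove a correlation [19].

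The contributions of this paper are:

- A linear convergence theorem for Eq. 1, without clipping or convexity, whose constants do not depend on the number of weights.
- A two-layer quadratic on which AdaLip diverges slightly above that range of base rates. Together these results give the exponent $d/(d-1)$ and the critical layer size.
- Matching logarithmic asymptotics for the tail of the largest loss spike.

## 3 Theoretical Analysis

### 3.1 Preliminaries

The weights are divided into at most $m$ layers. The gradients are $g_t=g(w_t,\xi_t)$, where the samples $\xi_t$ are independent and identically distributed. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\xi_1,\dots,\xi_{t-1}$, and we put

$$
h(w)=\nabla f(w),\qquad N(w)=\|h(w)\|,\qquad N_t=N(w_t),\qquad F_t=f(w_t)-\inf f .
$$

We allow any $c\ge0$ and $0\le\gamma<1$, with $r_t^i=0$ when $g_{t-1}^i=0$. Dividing $f$, $g$ and $c$ by $L$ and multiplying $\alpha$ by $L$ leaves the iterates unchanged. **From now on $L=1$.**

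**Assumption 1** The gradient of $f$ is 1-Lipschitz, and $N(w)^2\ge2\mu(f(w)-\inf f)$ for all $w$, where $\mu=1/\kappa\in(0,1]$.

In particular, $2\mu F_t\le N_t^2\le2F_t$.

**Assumption 2** There are $\rho\ge1$ and an integer $d\ge1$ such that, for all $w,w'$:

(a) $g(w,\xi)-h(w)$ has a symmetric distribution.

(b) $\|g(w,\xi)\|\le\rho N(w)$ and $\|g(w,\xi)-g(w',\xi)\|\le\rho\|w-w'\|$.

(c) $\mathbb P(\|g^i(w,\xi)-z\|\le s\|z\|)\le(\rho s)^d$ for every layer $i$, every $z\ne0$ and every $s>0$.

The first inequality in (b) is the strong growth condition of [11]. Part (c) says that the noise in each layer spreads over at least $d$ directions. For the isotropic noise of Sect. 3.4, $d$ is the number of parameters of the smallest layer. By (c), the largest ratio $R_t=\max_ir_t^i$ satisfies

$$
\mathbb P_t(R_t>s)\le m(\rho/s)^d. \tag{2}
$$

We measure the cost of training by

$$
\tau=\min\{t:N_t\le\varepsilon\},\qquad\text{where }\varepsilon>0\text{ and }c\le\varepsilon<N_1 .
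$$

The letter $C$ denotes positive constants that depend only on $m,\rho,\gamma$ and may change from line to line. They do not depend on $d$. All proofs are given in Appendix A.

### 3.2 The Effect of the Current Batch

The ratio $r_t^i$ depends on the gradient that it multiplies, so the update is biased. To measure the effect, let

$$
\beta(w,z)=\sum_i\mathbb E\left[\frac{\|z^i\|\,\langle g^i(w,\xi),h^i(w)\rangle}{\|g^i(w,\xi)-z^i\|+c}\right].
$$

**Lemma 1** *Let Assumptions 1 and 2 hold with $d\ge2$. Then:*

(i) $|\beta(w,z)|\le CN(w)^2$.

(ii) *For every $\eta>0$, $|\beta(w',z)-\beta(w,z)|\le\eta N(w)^2+C_\eta\|w'-w\|^2$, where $C_\eta$ depends only on $\eta,m,\rho$.*

(iii) *If $N(w)\ge c$ and $\xi'$ is an independent sample, then $\mathbb E\,\beta(w,g(w,\xi'))\ge N(w)^2/(6\sqrt m)$.*

By (iii), the biased part of the update points downhill on average, however large the noise level $\rho$ is.

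### 3.3 Convergence

A potential for AdaLip must account for the movement that is stored in the moving average and has not yet taken place. Define

$$
a_t=\alpha\max_iS_t^i,\qquad \Pi(a)=\prod_{j\ge0}(1+2\rho\gamma^ja),\qquad D=\Pi-1,
$$

$$
Z_t=N_tD(\gamma a_{t-1}),\qquad W_t=F_t+Z_t^2-(1-\gamma)\alpha\,\beta(w_t,g_{t-1}).
$$

The term $Z_t$ bounds the stored movement, and the last term of $W_t$ compensates for the bias. We also set

$$
\Gamma=\exp\sqrt{\lambda\log\kappa}\quad\text{if }\gamma>0,\qquad\qquad \Gamma=\sqrt\kappa\quad\text{if }\gamma=0 .
$$

**Lemma 2** *There is $\delta=\delta(m,\rho,\gamma)\in(0,1)$ with the following property. Let Assumptions 1 and 2 hold with $d\ge2$, and let*

$$
0<\alpha\le\delta\min\{1,\ \Gamma\kappa^{-1/(d-1)}\}. \tag{3}
$$

*Then $\frac12(F_t+Z_t^2)\le W_t\le\frac32(F_t+Z_t^2)$. Whenever $N_t>c$, the variable $U_t=\max\{\log(W_{t+1}/W_t),-1\}$ satisfies*

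$$
U_t\le C+2\log\Pi(\alpha R_t)\qquad\text{and}\qquad\mathbb E_tU_t\le-\alpha\mu/C .
$$

**Theorem 1** *Under the hypotheses of Lemma 2,*

$$
\mathbb E\,\tau\le\frac{C\kappa}{\alpha}\log\frac{4F_1}{\varepsilon^2}.
$$

### 3.4 Divergence

Let $0<\gamma<1$ and $0<\alpha\le1$. Consider a small layer $x\in\mathbb R^d$ and a large layer $y\in\mathbb R^n$, with $n\ge\max\{d,6\}$, and take

$$
f(x,y)=\tfrac12\|x\|^2+\tfrac\mu2\|y\|^2,\qquad g=\nabla f+2\|\nabla f\|\,(\xi^x,\xi^y). \tag{4}
$$

Here $\xi^x$ and $\xi^y$ are independent and uniform in the unit balls, and we start with $y_1\ne0$. For this problem the constants $C$ depend only on $\gamma$. Write $b_t=\alpha S_t^y$, and let $s_t$ be the length of the component of $\xi_t^y$ orthogonal to $y_t$.

**Lemma 3** *Problem (4) satisfies Assumptions 1 and 2 with $\rho=4$. In each layer, (c) holds with exponent equal to the size of that layer. Moreover,*

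$$
\|y_{t+1}\|\ge s_t\max\{e^{-2\mu b_t}\|y_t\|,\ \tfrac12\|y_t\|,\ 2b_tN_t\}. \tag{5}
$$

*The $s_t$ are independent and identically distributed, with $\mathbb E\log^2s_t<\infty$, $\mathbb E[-\log s_t]\le3/n$ and $\mathbb P(s_t<1/2)\le1/3$.*

Thus the large layer improves only slowly. The next lemma shows that a burst in the small layer throws it back. Fix a constant $\sigma=\sigma(\gamma)\ge8$, to be chosen in the proof of Theorem 2. Call a time $t$ *calm* if $S_{t-1}^x\le\sigma$ and $S_{t-1}^y\le\sigma$.

**Lemma 4** *Let $J\ge1$ be an integer. Suppose that $t$ is calm and $N_t\ge CJ\gamma^{-J}c/\alpha$. Then, with conditional probability at least $p_J=(\alpha\gamma^J/(CJ))^d$,*

$$
N_{t+J+1}\ge\frac{\gamma^{-J^2/2}}6N_t\qquad\text{and}\qquad\|y_{t+J+3}\|\ge\frac{(1-\gamma)\alpha\gamma^{-J^2/2}}{42}N_t .
$$

**Theorem 2** *There is $C_1=C_1(\gamma)$ such that the following holds for problem (4).*

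(i) *If $x_1=0$, then $\mathbb E\,\tau\ge\dfrac{\log(N_1/\varepsilon)}{C(\alpha\mu+1/n)}$.*

(ii) *Suppose that $n\ge\kappa/\alpha$ and, with $H=\log(e\kappa/\alpha)$,*

$$
\kappa\,\alpha^{d-1}\ge\big(C_1He^{\sqrt{2\lambda H}}\big)^d. \tag{6}
$$

*For every $\eta>0$ there is $B$, independent of $w_1$ and $c$, such that $\|y_1\|\ge Bc$ implies*

$$
\mathbb P\big(\|y_{T+1}\|\ge B^{-1}e^{\alpha\mu T}\|y_1\|\ \text{ for all }T\ge0\big)\ge1-\eta .
$$

For $c=0$, part (ii) gives almost sure divergence. A positive $c$ does not prevent divergence from starting points that are large compared with $c$.

### 3.5 Loss Spikes

Under Assumptions 1 and 2, the loss of SGD with learning rate $1/\rho^2$ is a supermartingale. The probability that it ever exceeds $BF_1$ is therefore at most $1/B$. AdaLip behaves differently even when it converges.

**Theorem 3** *Let $0<\gamma<1$ and $c=0$. Under the hypotheses of Lemma 2, as $B\to\infty$,*

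$$
\mathbb P\Big(\sup_tF_t>BF_1\Big)\le\exp\Big(-(d+o(1))\sqrt{\lambda\log B}\Big).
$$

*For problem (4) and every $\alpha\in(0,1]$, the reverse inequality holds, and $\mathbb EF_t^p\to\infty$ for every $p>0$.*

This is the reason for working with the logarithm of the potential in Lemma 2. No positive power of the loss contracts in expectation.

## 4 The Critical Layer Size

Fix $m\ge2$, $\rho\ge4$, $\gamma$ and $c$. The cost of AdaLip with its best base rate is

$$
\mathcal T(\kappa,d)=\inf_{0<\alpha\le1}\ \sup\ \frac{\mathbb E\,\tau}{\log(4F_1/\varepsilon^2)} .
$$

The supremum runs over all problems satisfying Assumptions 1 and 2, all starting points and all admissible $\varepsilon$.

**Corollary 1** *Let $0<\gamma<1$ and $d_*=\sqrt{\log\kappa/\log(1/\gamma)}$. For all sufficiently large $\kappa$:*

(a) *For every $d\ge2$,*

$$
C^{-1}\max\{\kappa,\ \kappa^{d/(d-1)}\Gamma^{-5}\}\le\mathcal T(\kappa,d)\le C\max\{\kappa,\ \kappa^{d/(d-1)}\Gamma^{-1}\}.
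$$

(b) $\mathcal T(\kappa,1)\ge\exp(\log^2\kappa/(4\lambda))$.

(c) *If $d\ge d_*+1$, Theorem 1 applies with the constant base rate $\alpha=\delta$.*

(d) *If $\alpha\in(0,1]$ and $\eta>0$ are fixed before $\kappa$, the divergence condition (6) holds for every $d\le(1-\eta)d_*/\sqrt2$.*

Since $\Gamma=\kappa^{o(1)}$ for $\gamma>0$, part (a) determines the exponent exactly. Table 1 compares it with the bound that Theorem 1 gives when the moving average is removed.

**Table 1** Iterations per factor $\log(1/\varepsilon)$

| | $d=2$ | fixed $d\ge3$ | $d\ge d_*+1$ |
|---|---|---|---|
| SGD | $O(\kappa)$ | $O(\kappa)$ | $O(\kappa)$ |
| AdaLip, $\gamma=0$ | $O(\kappa^{3/2})$ | $O(\kappa)$ | $O(\kappa)$ |
| AdaLip, $0<\gamma<1$ | $\kappa^{2+o(1)}$ | $\kappa^{d/(d-1)+o(1)}$ | $\Theta(\kappa)$ |

## 5 Discussion and Future Work

### 5.1 The Role of the Moving Average

Averaging preserves the total learning rate contributed by an outlier and spreads it over many steps. Above the stability limit, the effects of these steps multiply. Several large steps are then much worse than one very large step.

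The results suggest merging small groups of weights with larger ones. The required size grows slowly: for $\gamma=0.8$ and $\kappa=10^6$ we have $d_*\approx7.9$. The constants have not been optimized, so this number only indicates the scale.

### 5.2 Scope of the Results

The analysis concerns the SGD version of AdaLip with a constant base rate, and no experiments are reported. Assumption 2 describes an interpolating model with continuous, symmetric noise. It does not cover skewed noise or sampling from a fixed finite set of gradients. The versions built on Adam and RMSProp remain open, as does the factor $\sqrt2$ between parts (c) and (d) of Corollary 1.

## 6 Conclusion

In the setting studied here, the smallest layer determines the worst-case speed of AdaLip. A layer with $d$ noisy directions raises the exponent of the condition number from $1$ to $d/(d-1)$, and a scalar layer rules out every polynomial bound. The penalty disappears when every layer has about $\sqrt{\log\kappa/\log(1/\gamma)}$ such directions.

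## Appendix A Proofs

### Proof of Lemma 1

Let $r(z,g)=\|z\|/(\|g-z\|+c)$ and $R=\max_ir(z^i,g^i)$. Since $d\ge2$, Assumption 2(c) gives $\mathbb P(R>s)\le m(\rho/s)^2$. Hence

$$
\mathbb ER^{3/2}\le C,\qquad\mathbb E(R-M)_+\le C/M\quad(M\ge1). \tag{A.1}
$$

Let $\bar g(w)$ have the layers $\mathbb E[r(z^i,g^i)g^i]$. Then $\beta=\langle\bar g,h\rangle$ and $\|\bar g\|\le\rho N\,\mathbb ER\le CN$, which proves (i).

For (ii), note that $\|\nabla_gr\|\,\|g\|\le r(1+r)$ away from $g=z$. The map $g\mapsto\min\{r(z,g),M\}g$ is therefore $3M^2$-Lipschitz. By (A.1), truncating the ratios at $M$ changes $\bar g$ by at most $CN/M$. Put $s=\|w'-w\|$ and $N=N(w)$. Since $N(w')\le N+s$,

$$
\|\bar g(w')-\bar g(w)\|\le CM^2s+CN/M .
$$

It follows that

$$
|\beta(w',z)-\beta(w,z)|\le CN^2/M+CM^2sN+C(N+s)s\le CN^2/M+CM^5s^2 .
$$

Choosing $M$ large proves (ii).

For (iii), fix a layer with $h^i\ne0$ and drop its index. Write the two gradients as $h+\zeta$ and $h+\zeta'$. By Assumption 2(a) and (c), $\zeta$ has no atoms. The layer contributes

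$$
I=\mathbb E\,\frac{\|h+\zeta'\|\,\langle h+\zeta,h\rangle}{\|\zeta-\zeta'\|+c}.
$$

Set $P=\|h+\zeta\|+\|h-\zeta\|$ and $\Delta=\|h+\zeta\|-\|h-\zeta\|$, so that $P\Delta=4\langle\zeta,h\rangle$. Define $P'$ and $\Delta'$ from $\zeta'$ in the same way.

Exchanging $\zeta$ and $\zeta'$, or negating both, preserves their joint law and the denominator. Adding the four resulting numerators gives

$$
I=\frac14\,\mathbb E\left[\frac{P+P'}{\|\zeta-\zeta'\|+c}\Big(\|h\|^2+\frac{\Delta\Delta'}4\Big)\right].
$$

The last factor is nonnegative, because $|\Delta|,|\Delta'|\le2\|h\|$. It is at least $\|h\|^2$ with probability at least $1/2$, because $\Delta$ and $\Delta'$ are independent and symmetric. Also $P\ge2\max\{\|h\|,\|\zeta\|\}$, and likewise for $P'$, so the fraction is at least $4\|h\|/(2\|h\|+c)$. Thus $I\ge\|h\|^3/(4\|h\|+2c)$.

Summing over the layers and using the Cauchy–Schwarz inequality,

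$$
\sum_i\frac{\|h^i\|^3}{4\|h^i\|+2c}\ge\frac{N^4}{4N^2+2c\sqrt mN}\ge\frac{N^2}{6\sqrt m}.\qquad\square
$$

### Proof of Lemma 2

Write $\alpha'=(1-\gamma)\alpha$, $u_t=w_{t+1}-w_t$, $v=\alpha R_t$ and $q=(1+\gamma)/2$. For small $\delta$, Lemma 1(i) gives $|\alpha'\beta(w_t,g_{t-1})|\le F_t/2$. This proves the bounds on $W_t$, and shows that

$$
Q_t=(N_t^2+Z_t^2)/W_t\in[2\mu/3,\,4].
$$

*The stored movement.* Telescoping the product gives

$$
D(a)=\sum_{j\ge0}2\rho\gamma^ja\,\Pi(\gamma^{j+1}a)\le\frac{2\rho a}{1-\gamma}\Pi(\gamma a).
$$

Therefore

$$
\rho a+(1+\rho a)D(\gamma a)=D(a)-\rho a\Pi(\gamma a)\le qD(a).
$$

We have $\|u_t\|\le\rho a_tN_t$, $N_{t+1}\le(1+\rho a_t)N_t$ and $a_t\le\gamma a_{t-1}+v$. Since $\Pi(a+b)\le\Pi(a)\Pi(b)$,

$$
\|u_t\|+Z_{t+1}\le qN_tD(a_t)\le qZ_t+(N_t+Z_t)D(v).
$$

By convexity of the square,

$$
\|u_t\|^2+Z_{t+1}^2\le qZ_t^2+C(N_t^2+Z_t^2)D(v)^2. \tag{A.2}
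$$

*One step of the potential.* Let $\Lambda_t=-\langle u_t,h(w_t)\rangle$. Smoothness gives $F_{t+1}\le F_t-\Lambda_t+\|u_t\|^2/2$. Apply Lemma 1(ii) to $\beta(w_{t+1},g_t)$ with $\eta=1/(12\sqrt m)$, and take $\delta\le1/(2C_\eta)$. Together with (A.2), this gives

$$
W_{t+1}\le W_t+Y_t+C(N_t^2+Z_t^2)D(v)^2, \tag{A.3}
$$

where

$$
Y_t=-\Lambda_t+\alpha'\big[\beta(w_t,g_{t-1})-\beta(w_t,g_t)+\eta N_t^2\big]-(1-q)Z_t^2 .
$$

By Eq. 1,

$$
\mathbb E_t\Lambda_t=\alpha\gamma\sum_iS_{t-1}^i\|h^i(w_t)\|^2+\alpha'\beta(w_t,g_{t-1}).
$$

Lemma 1(iii) gives $\mathbb E_t\beta(w_t,g_t)\ge2\eta N_t^2$. Since $\alpha'\eta\le1-q$, we obtain

$$
\mathbb E_tY_t/W_t\le-\alpha'\eta\,Q_t. \tag{A.4}
$$

Furthermore, $|\Lambda_t|\le\rho a_tN_t^2\le N_tZ_t+\rho vN_t^2$, so $|Y_t|\le C(1+v)W_t$. Now (A.3) yields $W_{t+1}\le C\Pi(v)^2W_t$, which is the stated upper bound on $U_t$. In particular $U_t\le C(1+v)$.

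We also have $U_t\le W_{t+1}/W_t-1$. For any $K\ge1$, use this inequality when $v\le K$ and the previous one when $v>K$. The result is

$$
U_t\le Y_t/W_t+CQ_tD(v)^2\mathbf 1_{v\le K}+Cv\,\mathbf 1_{v>K}. \tag{A.5}
$$

*The choice of $K$.* For $\gamma>0$, summing the inequality $\log(1+e^s)\le s_++e^{-|s|}$ over the factors of $\Pi$ gives

$$
\log\Pi(a)\le\frac{\log_+^2(2\rho a/\gamma)}{2\lambda}+\frac2{1-\gamma}. \tag{A.6}
$$

Take $K=\max\{1,\gamma\Gamma/(2\rho)\}$ if $\gamma>0$, and $K=\Gamma$ if $\gamma=0$. In both cases $\Pi(K)^2\le C\kappa$ and $K\ge\Gamma/C$. By (3), both $(\rho\alpha)^{d-1}$ and $\kappa(\rho\alpha/K)^{d-1}$ are at most $(C\delta)^{d-1}$.

*The three ranges of $v$.* For small values, (A.1) gives

$$
\mathbb E_t[D(v)^2;\,v\le1]\le C\,\mathbb E_tv^{3/2}\le C\alpha\sqrt\delta .
$$

The function $s\mapsto2\log\Pi(e^s)-(d-1)s$ is convex, so its maximum on $[0,\log K]$ is at an endpoint. Hence $D(v)^2\le C(1+\kappa K^{1-d})v^{d-1}$ for $1\le v\le K$. Integrating (2) gives $\mathbb E_t[v^{d-1};v>1]\le md(\rho\alpha)^d$, and so

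$$
\mathbb E_t[D(v)^2;\,1<v\le K]\le C\alpha\,d\,(C\delta)^{d-1}.
$$

For large values, (2) gives

$$
\mathbb E_t[v;\,v>K]\le2m\rho\alpha(\rho\alpha/K)^{d-1}\le C\alpha\mu(C\delta)^{d-1}.
$$

If $C\delta\le1/2$, then $d(C\delta)^{d-1}\le2C\delta$ for every $d\ge2$. Insert these estimates and (A.4) into (A.5), and use $\mu\le3Q_t/2$. We get

$$
\mathbb E_tU_t\le-\alpha\big((1-\gamma)\eta-C\sqrt\delta\big)Q_t\le-\alpha\mu/C
$$

for sufficiently small $\delta$. $\square$

### Proof of Theorem 1

We have $W_1\le CF_1$, and $W_t\ge F_t/2\ge\varepsilon^2/4$ for $t<\tau$. Let $T\ge2$. In the following sum, bound the last term below by $-1$ and telescope the others:

$$
\sum_{t<\min\{\tau,T\}}U_t\ge-\log(CF_1/\varepsilon^2).
$$

The event $\{t<\tau\}$ is determined before $\xi_t$ is drawn, and it implies $N_t>c$. Taking expectations and using Lemma 2,

$$
\frac{\alpha\mu}C\,\mathbb E[\min\{\tau,T\}-1]\le\log(CF_1/\varepsilon^2).
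$$

Let $T\to\infty$, and use $4F_1/\varepsilon^2>2$ to absorb the constants. $\square$

### Proof of Lemma 3

Assumption 1 and Assumption 2(a) are immediate, and (b) holds because $1+2\sqrt2\le4$. Each layer's gradient is uniform on a ball of radius $2N$ and has norm at most $3N$. For $s\le1/4$, the event in (c) forces $\|z\|\le4N$. In a layer of size $k$, its probability is therefore at most $(2s)^k$. For $s>1/4$ there is nothing to prove.

Next,

$$
y_{t+1}=y_t-b_tg_t^y=(1-\mu b_t)y_t-2b_tN_t\xi_t^y .
$$

Project this vector onto the orthogonal complements of $y_t$, of $\xi_t^y$ and of $g_t^y$. The three projections have lengths at least

$$
2b_tN_ts_t,\qquad |1-\mu b_t|\,s_t\|y_t\|,\qquad \frac{2N_ts_t}{\|g_t^y\|}\|y_t\|\ge\frac{s_t}2\|y_t\| .
$$

Since $\max\{1-a,1/2\}\ge e^{-2a}$ for $a\ge0$, Eq. 5 follows. In particular $y_t\ne0$ almost surely.

By rotation invariance, $s_t^2$ has the law $\mathrm{Beta}((n-1)/2,3/2)$ independently of the past. Hence $\mathbb E[s_t^{-2}-1]=3/(n-3)$. The remaining claims follow from $-2\log s\le s^{-2}-1$, from $\log^2s\le s^{-2}$, and from Markov's inequality. $\square$

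### Proof of Lemma 4

Put

$$
\theta=\frac1{8\sigma},\qquad\omega=\frac\theta{10\sigma J},\qquad M=\frac{2\gamma^{-J}}{(1-\gamma)\alpha\omega}\ge1 .
$$

With a suitable $C$, the hypothesis gives $c\le\theta N_t/(2M)$. At every time $k$, the vector $g_k^x$ is uniform on a ball of radius $2N_k$, which contains the ball of radius $N_k$ about the origin.

*Time $t$.* Require that

$$
\theta N_t\le\|g_t^x\|\le2\theta N_t,\qquad\langle g_t^x,g_{t-1}^x\rangle\le0,\qquad s_t\ge\tfrac12,\qquad r_t^y\le8 .
$$

The first two conditions have probability at least $\frac12(\theta/2)^d$. The last two are conditionally independent of them and have probability at least $1-1/3-2^{-6}\ge1/2$.

On this event $r_t^x\le1$, so both learning rates are at most $\sigma$. Thus $\|w_{t+1}-w_t\|\le4\sigma N_t$ and $\|x_{t+1}-x_t\|\le N_t/4$. By (5), $\|y_{t+1}\|\ge\|y_t\|/4$. One of $\|x_t\|$ and $\mu\|y_t\|$ is at least $N_t/\sqrt2$, so

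$$
N_t/6\le N_{t+1}\le5\sigma N_t .
$$

*Time $t+1$.* Require that $\|g_{t+1}^x-g_t^x\|\le\theta N_t/(2M)$. This ball lies in the support of $g_{t+1}^x$, because $3\theta\le1/6$. Its probability is at least $(\theta/(20\sigma M))^d$. On this event $r_{t+1}^x\ge M$ and $\|g_{t+1}^x\|\ge\theta N_t/2\ge\omega N_{t+1}$. By Eq. 1,

$$
\alpha S_{t+1+j}^x\ge(1-\gamma)\alpha M\gamma^j=2\gamma^{j-J}/\omega\qquad(j\ge0).
$$

*Later times.* Let $k=t+J+1$. Require that $\|g_{t+1+j}^x\|\ge\omega N_{t+1+j}$ for $1\le j\le J$, and that $s_k,s_{k+1}\ge1/2$. The conditional probability is at least $1-J\omega-2/3\ge1/4$. For $0\le j\le J$ we then have

$$
N_{t+2+j}\ge\|x_{t+2+j}\|\ge(2\gamma^{j-J}-1)N_{t+1+j}\ge\gamma^{j-J}N_{t+1+j}.
$$

Hence $N_{k+1}\ge N_k\ge\gamma^{-J^2/2}N_t/6\ge c$.

Finally, $\|g_k^y\|\ge2s_kN_k\ge N_k$, while $\|g_{k+1}^y-g_k^y\|+c\le7N_{k+1}$. So $b_{k+1}\ge(1-\gamma)\alpha N_k/(7N_{k+1})$, and (5) gives

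$$
\|y_{k+2}\|\ge b_{k+1}N_{k+1}\ge(1-\gamma)\alpha N_k/7 .
$$

The product of the three probabilities is at least $(\alpha\gamma^J/(CJ))^d$. $\square$

### Proof of Theorem 2

Define

$$
X_t=2\mu b_t-\log s_t,\qquad G_t=\log\frac{\|y_{t+1}\|}{\|y_t\|}+X_t .
$$

Both are nonnegative, the second by (5). By Lemma 3, the variables $r_t^y$ and $(r_t^x)^{1/4}$ have conditional second moments bounded by an absolute constant. In particular $\mathbb EX_t\le C(\alpha\mu+1/n)$.

(i) Since $N_1=\mu\|y_1\|$ and $N_t\ge\mu\|y_t\|$, the event $\tau\le T$ implies $\sum_{t<T}X_t\ge\log(N_1/\varepsilon)$. By Markov's inequality, its probability is at most $1/2$ for $T=\log(N_1/\varepsilon)/(2C(\alpha\mu+1/n))$. Hence $\mathbb E\,\tau\ge T/2$.

(ii) Let $J$ be the least positive integer with $(1-\gamma)\alpha\mu\gamma^{-J^2/2}\ge42e$. Then $\lambda J\le\sqrt{2\lambda H}+C$ and $J\le C\sqrt H$. By (6),

$$
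\frac{p_J}{J+3}\ge\Big(\frac\alpha{CHe^{\sqrt{2\lambda H}}}\Big)^d\ge\Big(\frac{C_1}C\Big)^d\alpha\mu. \tag{A.7}
$$

Let $I_t$ be the indicator of the event $\|y_{t+J+3}\|\ge e\|y_t\|$. By Lemma 4, $\mathbb E_tI_t\ge p_J$ at every calm time at which

$$
\mu\|y_t\|\ge CJ\gamma^{-J}c/\alpha. \tag{A.8}
$$

If $I_t=1$, then $G_t+\dots+G_{t+J+2}\ge1$. Each $G_t$ belongs to at most $J+3$ such windows, and at most $J+2$ windows that start by time $T$ end after it. Therefore

$$
\log\frac{\|y_{T+1}\|}{\|y_1\|}\ge\frac1{J+3}\sum_{t\le T}I_t-1-\sum_{t\le T}X_t. \tag{A.9}
$$

Apply Lemma 5 below to $I_t$, $-\log s_t$, $r_t^y$ and $(r_t^x)^{1/4}$, each centred by its conditional mean. Use the slopes $p_J/4$, $1/n$, $1$ and $1$. For some $V\ge1$, independent of $w_1$ and $c$, all four estimates hold for every $T$ with probability at least $1-\eta$. We work on this event. The constants in $O(V)$ below are independent of $T$, $w_1$ and $c$.

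By Eq. 1 and the subadditivity of the fourth root,

$$
\sum_{t=0}^T\big(S_t^y+(S_t^x)^{1/4}\big)\le C+C\sum_{t=1}^T\big(r_t^y+(r_t^x)^{1/4}\big)\le C_2T+O(V),
$$

where $C_2\ge1$ depends only on $\gamma$ and not on $\sigma$. Choose $\sigma=(2C_2)^4$. Then at least $T/2-O(V)$ of the first $T$ times are calm. Since $1/n\le\alpha\mu$, we also have

$$
\sum_{t\le T}X_t\le(2C_2+4)\alpha\mu T+O(V).
$$

Suppose that (A.8) holds for all $t\le T$. Then $\sum_{t\le T}I_t\ge p_JT/4-O(V)$. For large $C_1$, Eqs. A.7 and A.9 give

$$
\log\frac{\|y_{T+1}\|}{\|y_1\|}\ge\alpha\mu T-O(V).
$$

If $\|y_1\|\ge Bc$ with $B$ large, then (A.8) holds at time 1, and this inequality extends it to time $T+1$. By induction the inequality holds for every $T$. $\square$

### Proof of Theorem 3

Fix $0<\nu<d\sqrt\lambda$. In this proof, $C'$ may depend on $\nu$ and on all the parameters. By Lemma 2 and (A.6),

$$
e^{\nu\sqrt{|U_t|}}\le C'(1+R_t)^{\nu/\sqrt\lambda}.
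$$

Since $\nu/\sqrt\lambda<d$, Eq. 2 gives $\mathbb E_t[U_t^2e^{\nu\sqrt{|U_t|}}]\le C'$.

For $z\ge1$, put $\Delta=\sqrt z-\sqrt{(z-U_t)_+}$. Then

$$
|\Delta|\le\min\Big\{\sqrt{|U_t|},\ \frac{|U_t|}{\sqrt z}\Big\},\qquad\Delta\le\frac{U_t+\Delta^2}{2\sqrt z}.
$$

Using $e^s\le1+s+s^2e^{|s|}$ and Lemma 2,

$$
\mathbb E_te^{\nu\Delta}\le1-\frac{\nu\alpha\mu}{C\sqrt z}+\frac{C'}z\le1
$$

for all $z$ above some $z_*\ge1$.

Choose $z_1\ge z_*$ and set $z_{t+1}=z_t-U_t$. The process $\exp(-\nu\sqrt{(z_t)_+})$, stopped when $z_t<z_*$ or $N_t=0$, is a nonnegative supermartingale. So the probability that $z_t$ ever falls below $z_*$ is at most $\exp(\nu\sqrt{z_*}-\nu\sqrt{z_1})$.

If $N_t=0$, the loss remains zero from then on. Before that time, $F_t\le2W_t\le CF_1e^{z_1-z_t}$. Taking $z_1=\log(B/C)$ and letting $\nu\uparrow d\sqrt\lambda$ proves the upper bound.

For problem (4), time 1 is calm. By Lemma 4, with probability at least $p_J$,

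$$
F_{J+2}\ge\tfrac12N_{J+2}^2\ge\mu e^{\lambda J^2}F_1/36 .
$$

Here $\log p_J=-d\lambda J-O(\log J)$. Taking $J=\sqrt{(\log B)/\lambda}+O(1)$ proves the lower bound. The same estimate shows that $\mathbb EF_{J+2}^p\to\infty$ for every $p>0$. $\square$

### Proof of Corollary 1

The upper bound in (a) is Theorem 1. Part (c) holds because $d-1\ge d_*$ is equivalent to $\Gamma\ge\kappa^{1/(d-1)}$.

For the lower bounds, note that increasing $\alpha$ preserves (6). Let $d\ge2$ and $\alpha_1=\min\{1,\Gamma^5\kappa^{-1/(d-1)}\}$. If $\alpha_1<1$ and $\kappa$ is large, then $H\le2\log\kappa$ at $\alpha=\alpha_1$. Consequently

$$
\big(C_1He^{\sqrt{2\lambda H}}\big)^d\le\Gamma^{5d/2}\le\Gamma^{5(d-1)}=\kappa\alpha_1^{d-1}.
$$

For $d=1$, take $\alpha_1=\exp(-\log^2\kappa/(4\lambda))$. The right side of (6) is then $\kappa^{1/\sqrt2+o(1)}$, so (6) holds again.

In both cases use problem (4) with $n\ge\kappa/\alpha_1$, $x_1=0$ and $\|y_1\|$ large. For $\alpha_1<\alpha\le1$, Theorem 2(ii) gives $\mathbb E\,\tau=\infty$. For $\alpha\le\alpha_1$, Theorem 2(i) gives

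$$
\mathbb E\,\tau\ge\frac{\kappa}{C\alpha_1}\log\frac{N_1}{\varepsilon}.
$$

As $\|y_1\|\to\infty$, the ratio $\log(N_1/\varepsilon)/\log(4F_1/\varepsilon^2)$ tends to $1/2$. Hence $\mathcal T\ge\kappa/(C\alpha_1)$, which completes (a) and (b).

In (d), the logarithm of the left side of (6) is $(1-o(1))\log\kappa$. That of the right side is at most $(1-\eta+o(1))\log\kappa$. $\square$

**Lemma 5** *Let $\chi_t$ be determined by $\xi_1,\dots,\xi_{t+k-1}$, with $\mathbb E_t\chi_t=0$ and $\mathbb E\chi_t^2\le A$. For every slope $a>0$ and every $V>0$,*

$$
\mathbb P\Big(\Big|\sum_{t\le T}\chi_t\Big|>aT+V\ \text{ for some }T\Big)\le\frac{k^2A}{aV}.
$$

***Proof*** The Hájek–Rényi–Chow inequality [20] states that a square-integrable martingale with $M_0=0$ satisfies

$$
\mathbb P(|M_j|\ge\ell_j\text{ for some }j)\le\sum_j\frac{\mathbb E(M_j-M_{j-1})^2}{\ell_j^2}
$$

for every positive nondecreasing sequence $\ell_j$. The sums of $\chi_t$ over each residue class modulo $k$ are martingales. Apply the inequality to each of them, with the threshold $(at+V)/k$ at time $t$. The total probability is at most $k^2A\sum_{t\ge1}(at+V)^{-2}\le k^2A/(aV)$. $\square$

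## References

1. Duchi J, Hazan E, Singer Y (2011) Adaptive subgradient methods for online learning and stochastic optimization. J Mach Learn Res 12:2121–2159
2. Kingma DP, Ba J (2015) Adam: a method for stochastic optimization. In: ICLR
3. Ioannou G, Tagaris T, Stafylopatis A (2023) AdaLip: an adaptive learning rate method per layer for stochastic optimization. Neural Process Lett 55:6311–6338
4. Barzilai J, Borwein JM (1988) Two-point step size gradient methods. IMA J Numer Anal 8:141–148
5. Burdakov O, Dai YH, Huang N (2019) Stabilized Barzilai–Borwein method. J Comput Math 37:916–936
6. Tan C, Ma S, Dai YH, Qian Y (2016) Barzilai–Borwein step size for stochastic gradient descent. In: NeurIPS
7. Malitsky Y, Mishchenko K (2020) Adaptive gradient descent without descent. In: ICML. arXiv:1910.09529
8. Schaul T, Zhang S, LeCun Y (2013) No more pesky learning rates. In: ICML. arXiv:1206.1106
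9. Bahamou A, Goldfarb D (2023) Layer-wise adaptive step-sizes for stochastic first-order methods for deep learning. arXiv:2305.13664
10. Reddi SJ, Kale S, Kumar S (2018) On the convergence of Adam and beyond. In: ICLR
11. Schmidt M, Le Roux N (2013) Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370
12. Vaswani S, Bach F, Schmidt M (2019) Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In: AISTATS
13. Kesten H (1973) Random difference equations and renewal theory for products of random matrices. Acta Math 131:207–248
14. Gürbüzbalaban M, Şimşekli U, Zhu L (2021) The heavy-tail phenomenon in SGD. In: ICML. arXiv:2006.04740
15. Hodgkinson L, Mahoney MW (2021) Multiplicative noise and heavy tails in stochastic optimization. In: ICML. arXiv:2006.06293
16. Gürbüzbalaban M, Hu Y, Şimşekli U, Zhu L (2023) Cyclic and randomized stepsizes invoke heavier tails in SGD than constant stepsize. arXiv:2302.05516
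17. Li X, Lei Q, Wei Z, Wu WB (2026) Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750
18. Foss S, Korshunov D, Zachary S (2013) An introduction to heavy-tailed and subexponential distributions, 2nd edn. Springer
19. Kushner HJ, Yin GG (2003) Stochastic approximation and recursive algorithms and applications, 2nd edn. Springer
20. Chow YS (1960) A martingale inequality and the law of large numbers. Proc Am Math Soc 11:107–111
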